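# The Exact Price of Rolling Back a Decision Tree with Multiple Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a decision maker who maximizes min expected utility over a set of priors, updates each prior by Bayes' rule, and solves a finite decision tree by rolling it back. She may do worse than a resolute decision maker, and we determine by how much. Suppose that utilities lie in $[0,1]$, that the set of priors has affine dimension at most $d$, and that all priors lie within total variation distance $\varepsilon$ of some fixed mixture of them. The supremum of the loss is then exactly $d\varepsilon\,(3+\ln\frac1{4d\varepsilon})$ for $d\varepsilon\le\frac14$, is $4d\varepsilon(1-d\varepsilon)$ for $\frac14\le d\varepsilon\le\frac12$, and is $1$ beyond. The bound involves neither the size nor the height of the tree. It is approached by trees specified with probability intervals, in which the rolled-back strategy is beaten by nearly this margin under every prior. No such guarantee holds for the Hurwicz criterion, already in dimension two, nor for a decision maker who replans at every node, already in dimension one.

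## 1 Introduction

An agent who plans a series of tests, repairs or bets seldom knows all the relevant probabilities. The standard illustration is the urn of Ellsberg [1961], in which a third of the balls are red and the others are black or yellow in unknown proportions. Following Gilboa and Schmeidler [1989], such knowledge is described by a set of *priors*, and a decision is evaluated by its smallest expected utility over this set.

In a decision tree, this criterion can be applied in two ways. A *resolute* decision maker [McClennen, 1990] selects the best strategy as seen from the root and carries it out. A *consequentialist* one rolls the tree back: at each decision node she takes the option that looks best from there, given her later choices [Strotz, 1955; Kikuti *et al.*, 2011; Siniscalchi, 2011]. Fargier *et al.* [2011] develop the resolute approach for trees in which a random variable may label several chance nodes. They show that even evaluating one strategy is NP-hard in their model, and they motivate the effort with a small tree, built on Ellsberg's urn, where rolling back returns a suboptimal strategy.

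This raises a quantitative question: *if the priors are all close to one another, how much can rolling back lose?* One might expect the loss to be proportional to the distance between the priors. One might also expect small losses to pile up along the tree until nothing is left. For priors of fixed dimension, neither is the case. Define $\Phi(0)=0$ and

$$
\Phi(\eta)=\begin{cases}\dfrac\eta2\Big(3+\ln\dfrac1{2\eta}\Big)&\text{if }0<\eta\le\frac12,\\[2mm] \eta(2-\eta)&\text{if }\frac12\le\eta\le1,\\[1mm] 1&\text{if }\eta\ge1.\end{cases}
$$

We prove that, for utilities in $[0,1]$ and sets of priors of dimension at most $d$ and total variation radius at most $\varepsilon$, the supremum of the loss is exactly $\Phi(2d\varepsilon)$. For two priors at distance $\delta$ it is $\Phi(\delta)$. When the only source of ambiguity is the color of one ball from Ellsberg's urn, it is $\frac89$.

The qualitative side of the question is well understood. Rolling back can select dominated strategies [Hammond, 1988; Seidenfeld, 2004; Huntley and Troffaes, 2012], and it is safe when the set of priors is *rectangular*, that is, closed under pasting of conditional probabilities [Epstein and Schneider, 2003]. The closest quantitative work we know is that of Iancu *et al.* [2015]. They compare a given static risk measure with its nested approximations through multiplicative factors, identify the rectangular hull as the tightest upper approximation, and show that computing the factors is NP-hard in general. Yanç [2026] studies the loss that arises when later selves relearn their ambiguity sets. Here the set of priors is fixed, and we seek an additive guarantee that holds for all trees at once. To our knowledge, no such guarantee was available.

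The proof rests on one observation: under a pasted probability measure, the likelihood ratio of the central prior is a martingale whose increments are bounded by those of a vector martingale of small $L^1$ norm. To exploit it we borrow a change of basis due to Lewis [1978] and the weak-type function of Burkholder [1984; 1991]. Averaging this function over scales is a known method for obtaining sharp martingale inequalities [Osękowski, 2012]. See Osękowski [2008; 2010] for logarithmic and one-sided inequalities close to the one we need. We include full proofs of these ingredients.

Section 2 sets up the framework. We then prove the upper bound (Section 3) and construct trees that approach it (Section 4). Section 5 examines the role of the height, of the number of priors and of the decision rule.

## 2 Rolling Back with Multiple Priors

A decision tree $\mathcal T$ is a finite rooted tree made of decision nodes, chance nodes and utility nodes (the leaves). Each chance node is labelled by one of finitely many random variables with finite domains, and has one branch per value. Each leaf $N$ carries a utility $u(N)\in[0,1]$. We identify a node with the event formed by the values observed on the path leading to it. Thus a decision node and its children carry the same event.

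A *prior* is a joint probability measure on the variables, and $\mathcal P$ is a nonempty set of priors. Nodes that have probability zero under all priors are deleted. In the model of Fargier *et al.* [2011], $\mathcal P$ is the set $\mathcal P_{\mathcal T}$ of all priors satisfying constraints attached to the chance nodes. An *interval constraint* at a node $N$ labelled by $X$ reads
$$p^-P(N)\le P(N,\,X\in E)\le p^+P(N),$$
and an *equality constraint* identifies two conditional probabilities. Our upper bound holds for arbitrary $\mathcal P$. Our lower bound holds within their model, with interval constraints only.

A *strategy* $s$ selects a child at every decision node. The set $\mathcal U_s$ of leaves that it reaches is a partition of the sure event, up to events that are null under all priors. We write $EU(P,s\mid N)$ for the conditional expected utility of following $s$ from $N$, and
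$$\underline{EU}(s\mid N)=\inf\{EU(P,s\mid N):P\in\mathcal P,\ P(N)>0\}.$$
We omit $N$ when it is the root. A strategy $s^\circ$ is *rolled back* if, at every decision node, it selects a child $N'$ that maximizes $\underline{EU}(s^\circ\mid N')$. Its *loss* is $\max_s\underline{EU}(s)-\underline{EU}(s^\circ)$.

The distance between two priors is $\mathrm{TV}(P,Q)=\frac12\sum_\omega|P(\omega)-Q(\omega)|$. The *dimension* of $\mathcal P$ is that of its affine hull. We say that $\mathcal P$ has *radius at most* $\varepsilon$ if its convex hull contains a measure $P_0$, called a *center*, such that $\mathrm{TV}(P,P_0)\le\varepsilon$ for all $P\in\mathcal P$. The *price of rolling back* $\Pi(d,\varepsilon)$ is the supremum of the loss over all trees, all sets of priors of dimension at most $d$ and radius at most $\varepsilon$, and all rolled-back strategies.

**Example 1** (Fargier *et al.* [2011], in the spirit of Raiffa [1961]) *A fair coin is tossed before a ball is drawn from Ellsberg's urn. After heads one bets on red or black, and after tails on red or yellow. A winning bet pays $c\in(0,1)$ on red and $1$ on the other colors. Rolling back selects red twice, which is worth $c/3$. Selecting black and yellow is worth $1/3$ under every prior, so the loss is $(1-c)/3$. Here $d=1$ and $\varepsilon=\frac13$.*

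For comparison, a decision maker who ignores ambiguity and maximizes $EU(P_0,\cdot)$ loses at most $\varepsilon$. Indeed her strategy $s_0$ satisfies
$$\underline{EU}(s_0)\ge EU(P_0,s_0)-\varepsilon\ge\underline{EU}(s)-\varepsilon\quad\text{for every }s.$$

## 3 Bounding the Loss

Conditioning a mixture of priors gives a mixture of the conditioned priors. Replacing $\mathcal P$ by its convex hull therefore changes none of the infima considered below, and we assume in this section that $\mathcal P$ is convex. Call a prior *positive* if it gives positive probability to every node. Positive priors exist, by averaging. Every prior is a limit of positive ones, so all infima may be restricted to them.

**Pasting priors.** Define the *nested value* $W$ by $W(N)=u(N)$ at a leaf, by $W(N)=\max_{N'}W(N')$ at a decision node, and by
$$W(N)=\inf_{P\in\mathcal P,\ P(N)>0}\ \sum_{N'}P(N'\mid N)\,W(N')\tag{1}$$
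at a chance node, where $N'$ ranges over the children of $N$. This is the recursion that Fargier *et al.* use for separable trees.

A *pasting* $R$ for a strategy $s$ is obtained by choosing a positive prior $P_N\in\mathcal P$ at each chance node $N$ reached by $s$. We set $R(\text{root})=1$ and $R(N')=R(N)P_N(N'\mid N)$ at chance nodes, and we leave $R$ unchanged along the decisions of $s$. Let $EU(R,s)=\sum_{N\in\mathcal U_s}R(N)u(N)$. The following is standard.

**Proposition 1** *Every rolled-back strategy satisfies $\underline{EU}(s^\circ)\ge W(\mathrm{root})$. For every strategy $s$ and every $\gamma>0$, some pasting satisfies $EU(R,s)\le W(\mathrm{root})+\gamma$.*

**Proof.** We show $\underline{EU}(s^\circ\mid N)\ge W(N)$ by induction from the leaves. At a decision node,
$$\underline{EU}(s^\circ\mid N)=\max_{N'}\underline{EU}(s^\circ\mid N')\ge W(N).$$
At a chance node, every positive prior satisfies
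$$EU(P,s^\circ\mid N)=\sum_{N'}P(N'\mid N)\,EU(P,s^\circ\mid N')\ge\sum_{N'}P(N'\mid N)\,W(N')\ge W(N).$$

For the second claim, let $h\ge1$ bound the number of chance nodes on a path, and choose each $P_N$ to attain (1) within $\gamma/h$. Along a path drawn from $R$, the expectation of $W$ increases by at most $\gamma/h$ at a chance node, and does not increase at a decision node. ■

It remains to bound the distance from a pasting to the center. We first choose coordinates for the priors. Throughout, $\|\cdot\|$ is the Euclidean norm.

**Proposition 2** (after Lewis [1978]) *Let $\mathcal P$ be a set of probability measures on a finite set $K$, of dimension at most $d$ and radius at most $\varepsilon$, with center $P_0$. There are vectors $e(\omega)\in\mathbb R^d$ for $\omega\in K$, and $a_P\in\mathbb R^d$ for $P\in\mathcal P$, such that*
$$P(\omega)=P_0(\omega)+\langle a_P,e(\omega)\rangle,\qquad\|a_P\|\le1,\qquad\sum_\omega e(\omega)=0,\qquad\sum_\omega\|e(\omega)\|\le2d\varepsilon.$$

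**Proof.** We may assume that the span of the differences $P-P_0$ has dimension exactly $d\ge1$. A basis of this span gives vectors $e(\omega)$, spanning $\mathbb R^d$, such that the span consists of the functions $\langle a,e(\cdot)\rangle$. All these functions sum to zero, so $\sum_\omega e(\omega)=0$.

The matrices $M$ with $\sum_\omega\|Me(\omega)\|\le d$ form a compact set. Choose one that maximizes $|\det M|$, and replace $e$ by $Me$. Then $\sum_\omega\|e(\omega)\|=d$, and the identity matrix maximizes the scale-invariant function $\ln|\det M|-d\ln\sum_\omega\|Me(\omega)\|$. Differentiating at the identity gives
$$\sum_{\omega:\,e(\omega)\ne0}\frac{e(\omega)e(\omega)^{\mathsf T}}{\|e(\omega)\|}=I.$$
Hence, if $P-P_0=\langle a,e(\cdot)\rangle$,
$$\|a\|^2=\sum_{\omega:\,e(\omega)\neq0}\frac{\langle a,e(\omega)\rangle^2}{\|e(\omega)\|}\le\|a\|\sum_\omega|\langle a,e(\omega)\rangle|\le2\varepsilon\|a\|.$$
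Multiplying $e$ by $2\varepsilon$ and dividing $a$ by $2\varepsilon$ concludes the proof. ■

**A martingale inequality.** A *subordinate pair* is a martingale $(z_t,y_t)_{0\le t\le h}$ on a finite probability space, with values in $\mathbb R\times\mathbb R^d$, such that $(z_0,y_0)=(1,0)$ and
$$|z_{t+1}-z_t|\le\|y_{t+1}-y_t\|\quad\text{for all }t<h.$$
For $\alpha<\beta$, and with $x_+=\max(x,0)$, let
$$G_{\alpha,\beta}(z,y)=(z-\|y\|-\alpha)_+\,(\beta-z-\|y\|)_+.$$

**Proposition 3** (after Burkholder [1984; 1991]) *Every subordinate pair satisfies*
$$\mathbb E\,G_{\alpha,\beta}(z_h,y_h)\ge G_{\alpha,\beta}(1,0)-(\beta-\alpha)\,\mathbb E\|y_h\|.$$

**Proof.** Let $F=G_{\alpha,\beta}+(\beta-\alpha)\|y\|$. It suffices to show that $\mathbb EF(z',y')\ge F(z,y)$ whenever $(z',y')=(z+\Delta z,y+\Delta y)$ for a centered random step with $|\Delta z|\le\|\Delta y\|$. By translating $z$ and rescaling both variables, we may take $\alpha=-1$ and $\beta=1$. Then $F=1+\|y\|^2-z^2$ on the set $D=\{|z|+\|y\|<1\}$, and $F=2\|y\|$ outside $D$. Moreover $F\ge2\|y\|$ everywhere.

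If $(z,y)\notin D$, then $\mathbb EF(z',y')\ge2\,\mathbb E\|y'\|\ge2\|y\|=F(z,y)$.

If $(z,y)\in D$, consider the random variable
$$L=F(z,y)+2\langle y,\Delta y\rangle-2z\Delta z=1+\|y'\|^2-z'^2-\big(\|\Delta y\|^2-(\Delta z)^2\big).$$
Its mean is $F(z,y)$, so it suffices to check that $L\le F(z',y')$.

- Suppose $\|y'\|\le1$. Then $L\le1+\|y'\|^2-z'^2\le F(z',y')$. The last inequality is an equality on $D$, and follows from $|z'|\ge1-\|y'\|\ge0$ outside $D$.
- Suppose $\|y'\|>1$. Then $\|\Delta y\|-|z|\ge\|y'\|-\|y\|-|z|>\|y'\|-1>0$. Using $-2z\Delta z\le2|z|\,\|\Delta y\|$, we get
$$L\le1+\|y'\|^2-(\|\Delta y\|-|z|)^2\le1+\|y'\|^2-(\|y'\|-1)^2=2\|y'\|\le F(z',y').\qquad■$$

**Proposition 4** *If a subordinate pair satisfies $z_h\ge0$ and $\mathbb E\|y_h\|\le\eta$, then $\mathbb E(1-z_h)_+\le\Phi(\eta)$.*

**Proof.** We may assume $0<\eta<1$, the other cases being trivial. For $\tau>0$, let $\alpha_\tau=(1-\tau)_+$, $\beta_\tau=1+\tau$ and $G_\tau=G_{\alpha_\tau,\beta_\tau}$. Use the weight $w(\tau)=1/(4\tau^2)$ for $\tau\le1$ and $w(\tau)=2/(1+\tau)^3$ for $\tau\ge1$. We claim that
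$$\int_0^\infty w(\tau)\,G_\tau(z,0)\,d\tau=\min(z,1)\qquad\text{for all }z\ge0.\tag{2}$$
Indeed, the range $\tau\le1$ contributes
$$\int_0^1\frac{(\tau^2-(z-1)^2)_+}{4\tau^2}\,d\tau=\tfrac14\,(1-|z-1|)_+^2.$$
The range $\tau\ge1$ contributes
$$\int_2^\infty\frac{2z(\beta-z)_+}{\beta^3}\,d\beta=\begin{cases}z-z^2/4&\text{if }z\le2,\\1&\text{if }z\ge2.\end{cases}$$
The sum is $z$ on $[0,1]$ and $1$ on $[1,\infty)$, which proves (2).

Since $G_\tau(z,0)\ge G_\tau(z,y)\ge0$, Proposition 3 gives
$$G_\tau(1,0)-\mathbb E\,G_\tau(z_h,0)\le\min\{G_\tau(1,0),\,(\beta_\tau-\alpha_\tau)\eta\}.$$
We integrate against $w$ and apply (2) at $z=1$ and at $z=z_h$. This yields
$$\mathbb E(1-z_h)_+\le\int_0^1\frac{\min(\tau^2,2\eta\tau)}{4\tau^2}\,d\tau+\int_2^\infty\frac{2\min(\beta-1,\eta\beta)}{\beta^3}\,d\beta.$$
For $\eta\le\frac12$, the two integrals equal $\frac\eta2+\frac\eta2\ln\frac1{2\eta}$ and $\eta$. For $\eta\ge\frac12$, the first equals $\frac14$. Splitting the second at $\beta=1/(1-\eta)$, we find that it equals $(\eta^2-\frac14)+2\eta(1-\eta)$. In both cases the sum is $\Phi(\eta)$. ■

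We can now bound the loss.

**Theorem 1** *Let $\mathcal P$ have dimension at most $d$ and radius at most $\varepsilon$, with center $P_0$, and let utilities lie in $[0,1]$. For every rolled-back strategy $s^\circ$ and every strategy $s$,*
$$\underline{EU}(s^\circ)\ \ge\ W(\mathrm{root})\ \ge\ EU(P_0,s)-\Phi(2d\varepsilon).$$
*In particular, the loss of $s^\circ$ is at most $\Phi(2d\varepsilon)$.*

**Proof.** By Proposition 1, it suffices to show that $EU(P_0,s)-EU(R,s)\le\Phi(2d\varepsilon)$ for every pasting $R$ for $s$.

Each prior induces a probability measure on $\mathcal U_s$. This map is linear and does not increase distances, so Proposition 2 applies with $K=\mathcal U_s$. For a node $N$ reached by $s$, let $e(N)$ be the sum of the vectors attached to the leaves of $\mathcal U_s$ below $N$. Then $P(N)=P_0(N)+\langle a_P,e(N)\rangle$ for all $P\in\mathcal P$. Set
$$z(N)=\frac{P_0(N)}{R(N)},\qquad y(N)=\frac{e(N)}{R(N)}.$$

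Draw a path according to $R$. Let $(z_t,y_t)$ be the value of $(z,y)$ after $t$ chance nodes, kept constant once a leaf is reached. Both $P_0$ and $e$ are additive over the children of a chance node, so this is a martingale. It starts at $(1,0)$, and at the final time $h$,
$$z_h\ge0,\qquad\mathbb E\|y_h\|=\sum_{N\in\mathcal U_s}\|e(N)\|\le2d\varepsilon.$$

Consider a step from a chance node $N$ to a child $N'$. By definition of a pasting, $P_N(N')/R(N')=P_N(N)/R(N)$. In other words, $z+\langle a_{P_N},y\rangle$ takes the same value at $N$ and at $N'$. Since $\|a_{P_N}\|\le1$, we obtain
$$|z(N')-z(N)|\le\|y(N')-y(N)\|.$$
The pair is therefore subordinate. Writing $u$ for the utility of the leaf reached, and using $\mathbb Ez_h=1$ and Proposition 4,
$$EU(P_0,s)-EU(R,s)=\mathbb E[(z_h-1)u]\le\mathbb E(z_h-1)_+=\mathbb E(1-z_h)_+\le\Phi(2d\varepsilon).$$
The last claim of the theorem follows from $\underline{EU}(s)\le EU(P_0,s)$. ■

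The proof only uses the dimension and radius of the measures induced on $\mathcal U_s$, which may be smaller than those of $\mathcal P$. The bound also holds against a resolute decision maker who randomizes, since $EU(P_0,\cdot)$ is linear.

## 4 Attaining the Bound

We first treat two priors. The construction is a zigzag martingale of the kind used by Burkholder [1984], and we call it a *ladder*.

**Proposition 5** *Let $0<\eta<1$ and $\gamma>0$. There are a finite binary tree, three probability measures $R,Q^+,Q^-$ with full support on its leaves, and a set $A$ of leaves, such that:*

1. *at every internal node, the branch probabilities of $R$ are those of $Q^+$ or those of $Q^-$;*
2. *$\mathrm{TV}(Q^+,Q^-)=\eta$ and $Q^+(A)=Q^-(A)$;*
3. *the gain $g=R(A)-Q^+(A)$ is at least $\Phi(\eta)-\gamma$.*

**Proof.** Each node is labelled by a pair $(x^+,x^-)$ of positive numbers, and the root is labelled $(1,1)$. To *split* a coordinate $x$ into $x'<x<x''$ is to create two children in which this coordinate becomes $x'$ and $x''$, the other being unchanged. The $R$-probabilities of the two branches are chosen so that the mean is $x$. Then $Q^\pm(N)=x^\pm R(N)$ defines two probability measures. Property 1 holds because one coordinate is unchanged at each split.

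Choose numbers $0<l_m<\dots<l_0<1<r_0<\dots<r_{m+1}$ with
$$\frac1{1-l_0}+\frac1{r_0-1}=\frac1\eta.$$
Split the first coordinate of the root into $l_0$ and $r_0$. In both children, split the second coordinate in the same way. From then on, proceed as follows:

- a node with equal coordinates is a leaf;
- at a node with coordinates $\{l_j,r_j\}$, split $r_j$ into $l_j$ and $r_{j+1}$;
- at a node with coordinates $\{l_j,r_{j+1}\}$ and $j<m$, split $l_j$ into $l_{j+1}$ and $r_{j+1}$;
- a node with coordinates $\{l_m,r_{m+1}\}$ is a leaf.

The tree has height $2m+3$.

Let $\pi=(r_0-1)/(r_0-l_0)$ be the probability of the lower branch in the initial splits. At depth two,
$$\sum_NR(N)\,|x^+-x^-|=2\pi(1-\pi)(r_0-l_0)=2\eta.$$
Every later split has one child with $x^+=x^-$, so the whole of $R(N)(x^+-x^-)$ passes to the other child. It follows that $\mathrm{TV}(Q^+,Q^-)=\eta$. It also follows that the two nodes with coordinates $\{l_j,r_j\}$ have total $R$-probability $2\eta/(r_j-l_j)$.

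Let $A$ be the set of leaves labelled $(l_j,l_j)$ for some $j$. Then $Q^+(A)=Q^-(A)$. Such a leaf $N$ contributes $(1-l_j)R(N)$ to the gain, so
$$g=\pi^2(1-l_0)+2\eta\sum_{j=0}^m\frac{1-l_j}{r_j-l_j}\cdot\frac{r_{j+1}-r_j}{r_{j+1}-l_j}.\tag{3}$$

*Case $\eta\ge\frac12$.* Take $m=0$, and let $l_0\to0$ and $r_1\to\infty$. Then $r_0\to1/(1-\eta)$ and $\pi\to\eta$, so $g\to\eta^2+2\eta(1-\eta)=\Phi(\eta)$.

*Case $\eta<\frac12$.* Take $l_j=1-\tau_j$ and $r_j=1+\tau_j$, where $2\eta=\tau_0<\dots<\tau_{m+1}$ and $\tau_m<1$. Formula (3) becomes
$$g=\frac\eta2+\eta\sum_{j=0}^m\frac{\tau_{j+1}-\tau_j}{\tau_{j+1}+\tau_j}.\tag{4}$$
Fix $\tau^*\in(2\eta,1)$, and let $\tau_0,\dots,\tau_m=\tau^*$ be a geometric progression. As $m\to\infty$, the first $m$ terms of the sum add up to $\frac12\ln\frac{\tau^*}{2\eta}$ in the limit. As $\tau_{m+1}\to\infty$, the last term tends to $1$. Letting $\tau^*\to1$, we find that $g$ approaches $\Phi(\eta)$. ■

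We now combine $d$ ladders into one decision problem.

**Theorem 2** *Let $d\ge1$, $0<\varepsilon<1/(2d)$ and $\gamma>0$. There is a decision tree $\mathcal T$, with utilities in $[0,1]$ and interval constraints only, such that $\mathcal P_{\mathcal T}$ has dimension $d$ and radius at most $\varepsilon$, the rolled-back strategy $s^\circ$ is unique, and some strategy $s$ satisfies*
$$EU(P,s)\ge EU(P,s^\circ)+\Phi(2d\varepsilon)-\gamma\qquad\text{for all }P\in\mathcal P_{\mathcal T}.$$
*Moreover, neither of the two expected utilities depends on $P$.*

**Proof.** Let $\eta=2d\varepsilon$, and take a ladder of gain $g\ge\Phi(\eta)-\gamma/2$. Write $Q^\pm=(1-\eta)C^0+\eta\,C^\pm$, where
$$C^0=\frac{\min(Q^+,Q^-)}{1-\eta},\qquad C^\pm=\frac{(Q^\pm-Q^\mp)_+}{\eta}$$
are probability measures on its leaves.

*The priors.* A ball is drawn from an urn, and its color $Z$ lies in $\{1,\dots,d\}\times\{0,+,-\}$. For $\theta\in\mathbb R^d$ with $\sum_i|\theta_i|\le1$, let
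$$P_\theta\big(Z=(i,0)\big)=\frac{1-\eta}d,\qquad P_\theta\big(Z=(i,\pm)\big)=\varepsilon(1\pm\theta_i).$$
The remaining variables are signals whose law given $Z$ is known. Given $Z=(i,\sigma)$, we set $Y_0=i$. The binary variables $Y_1,\dots,Y_{2m+3}$ then describe the path to a leaf of the ladder drawn from $C^\sigma$, padded with zeros.

The family $\{P_\theta\}$ has dimension $d$, and $\mathrm{TV}(P_\theta,P_0)=\varepsilon\sum_i|\theta_i|\le\varepsilon$. Under every $P_\theta$, the signal $Y_0$ is uniform. Given $Y_0=i$, the leaf has law
$$\frac{1+\theta_i}2\,Q^++\frac{1-\theta_i}2\,Q^-.\tag{5}$$

The laws of $Z$ in this family are exactly those satisfying the following interval constraints:

- $P(Z=(i,0))=(1-\eta)/d$ and $P(Z\in\{(i,+),(i,-)\})=2\varepsilon$, for every $i$;
- $P\big(Z\in\{(1,\sigma_1),\dots,(d,\sigma_d)\}\big)\le(d+1)\varepsilon$, for every $\sigma\in\{+,-\}^d$.

Let $\mathcal T_0$ be the tree that reveals $Z$ and then all the signals. It carries these constraints at its root, the known conditional probabilities at its other chance nodes, and utility $0$ at every leaf. It will be a subtree of $\mathcal T$, and no other node will carry a constraint. Hence $\mathcal P_{\mathcal T}=\{P_\theta\}$.

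*The lottery.* Let $\ell$ be the compound lottery that reveals $Y_0$, then follows the ladder, and pays $0$ on $A$ and $1$ elsewhere. By (5), its expected utility is $1-Q^+(A)$ under every prior.

Let $W$ be the nested value of $\ell$. In the copy of the ladder below $Y_0=i$, both $Q^+$ and $Q^-$ are induced by priors, namely those with $\theta_i=\pm1$. By property 1, the branch probabilities of $R$ are thus available in (1) at every node of this copy. Therefore $W(\mathrm{root})\le1-R(A)$.

*The decisions.* Let $k(N)$ be the height of the subtree of $\ell$ rooted at $N$, let $H=k(\mathrm{root})$, and fix $\kappa\in(0,1)$ with $\kappa\le\gamma/4$. Multiply the utilities of $\ell$ by $1-\kappa$. Above each chance node $N$ of $\ell$, insert a decision node. There one may either continue to $N$, or *exit* with the sure utility
$$(1-\kappa)W(N)+\kappa\,k(N)/H\in[0,1].$$
Finally, add $\mathcal T_0$ as a third option at the topmost decision node. This defines $\mathcal T$.

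Suppose that all exits below $N$ are taken. By (1), continuing to $N$ then has conditional min expected utility at most
$$(1-\kappa)W(N)+\kappa\,(k(N)-1)/H,$$
which is strictly less than the exit. The option $\mathcal T_0$ is worth $0$, which is also strictly less than the topmost exit. By induction, the unique rolled-back strategy exits everywhere, and it yields the sure utility $(1-\kappa)W(\mathrm{root})+\kappa$.

The strategy $s$ that always continues yields $(1-\kappa)(1-Q^+(A))$ under every prior. The difference is at least
$$(1-\kappa)g-\kappa\ge g-2\kappa\ge\Phi(\eta)-\gamma.\qquad■$$

**Corollary 1** *For all $d\ge1$ and $\varepsilon>0$, $\ \Pi(d,\varepsilon)=\Phi(2d\varepsilon)$.*

**Proof.** Combine Theorems 1 and 2. If $2d\varepsilon\ge1$, apply Theorem 2 with radii increasing to $1/(2d)$. ■

Table 1 gives some values. For fixed $d$ and $\varepsilon\to0$, they exceed the bound $\varepsilon$ obtained by ignoring ambiguity by a factor that grows like $d\ln(1/\varepsilon)$.

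| $d\ \backslash\ \varepsilon$ | 0.001 | 0.01 | 0.05 | 0.1 |
|---|---|---|---|---|
| 1 | 0.009 | 0.062 | 0.230 | 0.392 |
| 2 | 0.016 | 0.111 | 0.392 | 0.645 |
| 5 | 0.035 | 0.230 | 0.750 | 1 |
| 10 | 0.062 | 0.392 | 1 | 1 |

Table 1: The price $\Pi(d,\varepsilon)$, rounded to three decimals.

**Example 2** *Consider all trees whose variables are the color of one ball from Ellsberg's urn, together with other variables whose joint law given this color is known. Then $d=1$ and $\varepsilon=\frac13$, so the loss is at most $\Phi(\frac23)=\frac89$. For these parameters, the urn in the proof of Theorem 2 is Ellsberg's urn itself. The supremum of the loss is thus exactly $\frac89$, whereas it stays below $\frac13$ in Example 1.*

## 5 Scope of the Guarantee

**Few priors.** Suppose that $\mathcal P$ consists of at most $k\ge2$ priors at pairwise distance at most $\delta$. Their average is a center at distance at most $(k-1)\delta/k$ from each of them, and the dimension is at most $k-1$. Conversely, the set used in Theorem 2 has $2d$ extreme points at pairwise distance at most $2\varepsilon$, and may be replaced by them. The supremum of the loss therefore lies between
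$$\Phi\big(\lfloor k/2\rfloor\,\delta\big)\qquad\text{and}\qquad\Phi\big(2(k-1)^2\delta/k\big).$$
For $k=2$, both bounds equal $\Phi(\delta)$.

**Bounded height.** Let $\Pi_h(d,\varepsilon)$ be the price restricted to trees with at most $h$ chance nodes on any path. The loss can grow linearly with $h$, but only up to a logarithmic height.

**Proposition 6** *If $h\ge5$ and $0<d\varepsilon\le\frac18$, then*
$$\Pi_h(d,\varepsilon)=\Theta\Big(d\varepsilon\,\min\Big\{h,\ \ln\frac1{d\varepsilon}\Big\}\Big),$$
*with absolute constants.*

**Proof.** Let $\eta=2d\varepsilon\le\frac14$. In the proof of Theorem 1, we have $\mathbb E\|y_t\|\le\eta$ for every $t$. Hence
$$\mathbb E(1-z_h)_+=\tfrac12\,\mathbb E|z_h-1|\le\tfrac12\sum_{t<h}\mathbb E\|y_{t+1}-y_t\|\le h\eta.$$
Together with the bound $\Phi(\eta)$, this gives the upper estimate.

For the lower estimate, let $m\ge0$ be the largest integer such that $2m+5\le h$ and $2^{m+1}\eta<1$. Take $\tau_j=2^{j+1}\eta$ in (4). The gain is
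$$\frac\eta2+(m+1)\frac\eta3\ \ge\ \frac\eta3\,(m+2)\ \ge\ \frac\eta3\min\Big\{\frac{h-2}2,\ \log_2\frac1\eta\Big\}.$$
The construction of Theorem 2 turns this ladder into a tree with at most $2m+5$ chance nodes per path, whose loss is at least the gain minus $2\kappa$, with $\kappa$ arbitrarily small. ■

A bound on the height cannot replace the bound on the dimension. For $\eta\ge\frac12$ the ladder has $m=0$. Thus five chance nodes per path already allow a loss arbitrarily close to $1$, for any $\varepsilon>0$, once $d\ge1/(2\varepsilon)$.

**Other decision rules.** We consider two neighboring behaviors. The first rolls the tree back with the Hurwicz criterion [Jaffray and Jeleva, 2007; Jeantet and Spanjaard, 2009]. This criterion is $\lambda$ times the smallest conditional expected utility plus $1-\lambda$ times the largest. The second *replans*: at each decision node $N$, it computes a strategy maximizing $\underline{EU}(\cdot\mid N)$ and executes only its first move. Both can lose almost everything under arbitrarily little ambiguity. The mechanism is a repetition of the coin toss of Example 1.

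**Proposition 7** *Let $0<\varepsilon\le\frac12$ and $0<\gamma<1$. In each of the following cases, there is a tree with utilities in $[0,1]$ and priors of radius at most $\varepsilon$, in which the strategy followed is worse than some other strategy by at least $1-\gamma$ under every prior:*

1. *rolling back with the Hurwicz criterion, for any fixed $\lambda\in[0,1)$, with priors of dimension two;*
2. *replanning, with priors of dimension one.*

**Proof.** Let $X_1,\dots,X_m$ be independent fair coins with values in $\{1,2\}$. Let $Z$ be independent of them, with an ambiguous law $q$. Put $\kappa=\gamma/2$. After observing $X_t$, the decision maker may stop and receive $c_t+\kappa\mathbf 1[Z=X_t]$, or continue if $t<m$. At that point, stopping has expected utility $c_t+\kappa\,q(X_t)$. Continuing and stopping at the next stage has expected utility $c_{t+1}+\kappa\,(q(1)+q(2))/2$.

*Case 1.* Let $Z\in\{0,1,2\}$, subject only to $q(1)+q(2)\le\varepsilon$. Let $c_t$ increase from $c_1=0$ to $c_m=1-\kappa$ in steps smaller than $(1-\lambda)\kappa\varepsilon/2$. The two Hurwicz values are $c_t+(1-\lambda)\kappa\varepsilon$ and $c_{t+1}+(1-\lambda)\kappa\varepsilon/2$, and the first is larger. By backward induction she always stops, and receives at most $\kappa$. Waiting until stage $m$ gives at least $1-\kappa$.

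*Case 2.* Let $Z\in\{1,2\}$, subject only to $|q(1)-\frac12|\le\varepsilon$. Let $c_t$ decrease from $c_1=1-\kappa$ to $c_m=0$ in steps smaller than $\kappa\varepsilon$. Stopping now is worth $c_t+\kappa(\frac12-\varepsilon)$. Stopping at the next stage is worth $c_{t+1}+\kappa/2$, which is larger. Every optimal plan therefore begins by continuing, so she reaches stage $m$ and receives at most $\kappa$. Stopping at once gives at least $1-\kappa$. ■

## 6 Conclusion

With utilities in $[0,1]$, priors of dimension at most $d$ and radius at most $\varepsilon$, resolute choice gains at most $\Phi(2d\varepsilon)$ over rolling back, and no smaller bound is valid. When $d\varepsilon$ is small, rolling back is thus nearly optimal in every tree, however deep. The same estimate places the resolute optimum between $W(\mathrm{root})$ and $W(\mathrm{root})+\Phi(2d\varepsilon)$, which may be of use for pruning a search. The guarantee depends both on the min criterion and on anticipating one's later choices, as Proposition 7 shows.

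The bound is a worst case over all instances with given $d$ and $\varepsilon$. It can be far from the loss of a particular tree: a separable tree may have a large dimension and no loss at all. It would be interesting to find a parameter that also measures the distance to separability. The exact price for $k\ge3$ priors of given diameter is also left open.
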